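# Optimal Parallel Portfolios from Noisy Runtimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A static parallel portfolio gives each of $n$ decision algorithms a fixed share of one processor. The shares are chosen to minimize the mean solution time on $m$ training instances. Known exact methods take time polynomial in $m$, with a degree that grows with $n$. Their input consists of measured runtimes, and we ask whether this growth survives measurement noise. The answer depends on the shape of the noise. Under log-normal noise of any fixed size, the exact optimum can be found with high probability in time $m^{1+o(1)}$ for every fixed $n$, even when the runtimes differ by factors as large as $\exp(m^{o(1)})$. Under log-uniform noise of constant size, no method runs in time $f(n)m^{o(n)}$ unless the randomized Exponential Time Hypothesis fails. The same lower bound holds without noise.

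**Keywords:** algorithm portfolios, smoothed analysis, parameterized complexity

## 1 Introduction

Solvers for hard problems tend to have complementary strengths, so it often pays to run several at once and stop when one finishes. Petrik and Zilberstein [7] formalized this as a Parallel Portfolio of Algorithms and gave two ways to compute its processor shares. Their Classification-Maximization Algorithm (CMA) finds a local optimum. Their Optimal CMA finds a global optimum by examining $(m+1)^{\binom n2}$ assignments of instances to algorithms. Listing the regions of a hyperplane arrangement reduces the work to $(mn)^{O(n)}$, but each additional algorithm still raises the degree of the polynomial.

The input to these methods is a table of measured runtimes. Even a deterministic solver does not take exactly the same time twice. It is therefore natural to ask whether exact scheduling remains expensive when every entry of the table carries a small random error.

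We show that log-normal errors remove the dependence of the degree on $n$. Suppose the underlying runtimes are arbitrary numbers in $[1,B]$ and the errors have relative size $\sigma$. Our algorithm finds the optimal schedule of the measured table with probability $1-\eta$, using

$$m\cdot\left(\frac{n\ln(mB)}{\sigma\eta}\,e^{\sigma\sqrt{\ln m}}\right)^{O(n)}$$

operations. We also show that errors whose logarithms are uniform on $[-\sigma,\sigma]$ do not have this effect. Both distributions have bounded densities and light tails, yet they lead to different complexities.

Sayag, Fine and Mansour [10] studied static schedules independently of [7], also with an exact algorithm exponential in $n$. Streeter, Golovin and Smith [13] gave a 4-approximation for the different class of task-switching schedules. Our model is an instance of the smoothed analysis of Spielman and Teng [12]. Static scheduling is a low-rank concave minimization problem, and smoothed bounds for such problems appear in [6, 9], with exponents that grow with the rank. Sharma [11] considers the hardness of algorithm configuration under bounded perturbations. We know of no earlier exact method for static schedules whose exponent is independent of $n$.

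Several ideas come from earlier work. Isolation of an optimum by noise is central to the analysis of Beier and Vöcking [1]. We need a much larger gap than a single perturbed coefficient provides. We obtain it by moving many entries by statistically undetectable amounts, in the spirit of Chatterjee [2]. Approximating Gaussian sums by polynomials is familiar from the fast Gauss transform [5]. Our lower bound encodes graph edges by a Sidon set of the Erdős–Turán type [4].

Section 2 defines the model. Section 3 describes the algorithm, and Section 4 proves that it finds the optimum. Section 5 gives the lower bounds. The two longest proofs are in the appendix.

## 2 Framework

There are $n\ge2$ algorithms and $m\ge3$ instances. Algorithm $j$ needs time $\tau_{ij}>0$ on instance $i$ when it has the whole processor.

**Definition 2.1.** A *schedule* is a vector $s\ge0$ with $\sum_js_j=1$. Its *cost* is

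$$C(s)=\frac1m\sum_{i=1}^m\min_j\frac{\tau_{ij}}{s_j}.$$

A *classification* $W$ assigns an algorithm $W(i)$ to every instance. Put $\ell_j=\sum_{i:W(i)=j}\tau_{ij}$. By Cauchy–Schwarz, the best schedule for $W$ and the resulting mean time are

$$s_j\propto\sqrt{\ell_j},\qquad V(W)=\frac1m\Big(\sum_j\sqrt{\ell_j}\Big)^2. \tag{1}$$

This is the maximization phase of CMA [7, Theorems 3.4 and 3.5]. Since $\min C=\min V$, it suffices to find an optimal classification.

**Definition 2.2.** A *nominal table* has arbitrary entries $\bar\tau_{ij}\in[1,B]$. The *measured table* is $\tau_{ij}=\bar\tau_{ij}e^{\sigma Z_{ij}}$, where $0<\sigma\le1$ and the $Z_{ij}$ are independent. The noise is *log-normal* if they are standard normal, and *log-uniform* if they are uniform on $[-1,1]$.

The scheduler is given the measured table, $B$ and $\sigma$. It does not see the nominal table. Until Section 5, the noise is log-normal. We count operations on real numbers, including square roots, exponentials and logarithms.

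The values $V(W)$ are distinct analytic functions of the table, so almost surely there is a unique optimal classification $W^*$. Let $s^*$ be its schedule. Under $s^*$, algorithm $W^*(i)$ finishes instance $i$ strictly first, since otherwise reassigning $i$ would give another optimal classification.

Fix a failure probability $\eta\in(0,1/2)$ and put

$$\Lambda=\frac{n\ln(mB)}{\sigma\eta}e^{\sigma\sqrt{\ln m}},\qquad \kappa=\sqrt{2\ln\frac{20nm^2}{\eta}},\qquad \omega=\frac{\sigma}{6n\kappa},\qquad \Gamma=\ln(mB)+\kappa.$$

We write $a\lesssim b$ when $a\le\Lambda^cb$ for an absolute constant $c$. Each of $\kappa$, $e^{\sigma\kappa}$, $1/\omega$ and $\Gamma$ is $\lesssim1$. Also, $\omega\le\sigma/42$.

**Definition 2.3.** Instance $i$ is *tame* if $|Z_{ij}|\le\kappa$ for all $j$. A table is tame if all its instances are.

An instance fails to be tame with probability at most $\eta/(10m^2)$.

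## 3 The Refinement Algorithm

The algorithm guesses the optimal shares roughly and then repeatedly refines the ratio of two shares. It uses parameters $L$, $1/\theta$ and $d$. These are sufficiently large fixed powers of $\lceil\Lambda\rceil$, chosen in that order. We also put

$$Q=\lceil2\Gamma\rceil+2,\qquad K=10^5QL.$$

### 3.1 Coordinates

A *base* consists of a nonempty set $S$ of algorithms and a vector $b\in(\omega\mathbb Z)^S$ with $\|b\|_\infty\le\Gamma$ and $b_{\min S}=0$. There are $\Lambda^{O(n)}$ bases. Given a base, a point $x\in\mathbb R^S$ with $x_{\min S}=0$ represents the schedule supported on $S$ with $s_j\propto e^{-b_j-x_j}$. Define

$$v_{ij}=\ln\tau_{ij}+b_j,\qquad f_i(x)=\min_{j\in S}e^{v_{ij}+x_j},$$

$$\pi(x)=\frac{\sum_{j\in S}e^{-b_j-x_j}}{\sum_{j\in S}e^{-b_j}},\qquad F(x)=\pi(x)\sum_if_i(x).$$

Then $F$ is a fixed positive multiple of the cost. An algorithm attaining the minimum in $f_i(x)$ *wins* $i$ at $x$. We work in the region

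$$\Omega=\{x:|x_j-x_k|\le3\omega\text{ for all }j,k\in S\},$$

where $1/2\le\pi\le2$.

A base is *correct* if $S$ is the support of $s^*$ and $s^*$ has coordinates $x^*\in[0,\omega)^S$. In a tame table, (1) bounds the ratio of two positive optimal shares by $\sqrt{mB}\,e^{\kappa}$. Hence exactly one base is correct.

**Definition 3.1.** The *weight* of instance $i$ is $T_i=f_i(0)$. Its *split point* for the ordered pair $(j,k)$ is $v_{ik}-v_{ij}$. The instance is *close* for $(j,k)$ if $v_{il}\ge v_{ij}-6\omega$ for all $l\in S\setminus\{j,k\}$. It is *clear* for $(j,k)$ if $v_{il}>v_{ij}+6\omega$ for all such $l$.

Algorithm $j$ beats $k$ exactly when $x_j-x_k$ is below the split point. A clear instance is won by $j$ or $k$ throughout $\Omega$.

### 3.2 Selection

The *state* of the algorithm consists of an interval $J_{jk}$ for each $j<k$ in $S$, intended to contain $x_j^*-x_k^*$. Let $R_{jk}$ be its length. Initially $J_{jk}=[-\omega,\omega]$. Each round replaces one interval by its left, middle or right half. We write $2J$ and $3J$ for dilations of $J$ about its center.

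An instance is *contested* for the pair $j<k$ if it is close for $(j,k)$ and its split point lies in $3J_{jk}$. Sort these instances by weight, $T^{(1)}\ge T^{(2)}\ge\cdots$. The first $K$, or all of them if there are fewer, are *exceptional*. Define

$$A_{jk}=R_{jk}\max_{r>K}\sqrt r\,T^{(r)},\qquad A=\max_{j<k}A_{jk},$$

where an empty maximum is zero. The algorithm refines a pair attaining $A$.

Let $X$ be the set of instances exceptional for some pair, so $|X|\le n^2K$. A classification of $X$ is *valid* if it gives the unique winners at some point. The valid classifications can be listed in time $\Lambda^{O(n)}$ from the arrangement of hyperplanes $x_j-x_k=v_{ik}-v_{ij}$, $i\in X$. For each one, put

$$F_W(x)=\pi(x)\Big(\sum_{i\in X}e^{v_{iW(i)}+x_{W(i)}}+\sum_{i\notin X}f_i(x)\Big).$$

By continuity, $F=\min_WF_W$ everywhere.

### 3.3 Estimation

Take a minimum spanning tree on $S$ with edge lengths $R_{jk}$, breaking ties by a fixed rule. The differences along its edges form a coordinate system. Divide the interval of each tree edge into $n/\theta$ equal parts, and call the products of these parts *cells*. Every edge on the tree path from $j$ to $k$ has length at most $R_{jk}$. Thus $x_j-x_k$ varies by at most $\theta R_{jk}$ on a cell.

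We *keep* a cell if its center $c$ satisfies $c_j-c_k\in2J_{jk}$ for all pairs. Throughout a kept cell we have $x_j-x_k\in3J_{jk}$, so the cell lies in $\Omega$. If all intervals contain their intended values, a cell containing $x^*$ is kept.

To estimate the minimum of $F_W$ on a cell, rescale the cell to $[-1,1]^{|S|-1}$. Evaluate $F_W$ on the grid of spacing $1/(nd^2)$, rounding to multiples of $\theta A$. By linear programming, find a polynomial of degree at most $d$ with the least maximum error on the grid. Then compute its minimum over the cube to within $\theta A$ by binary search. For this we use Renegar's procedure [8], which decides the feasibility of $O(n)$ polynomial inequalities of degree $d$ in $n$ variables in time $(nd)^{O(n)}$ times a polynomial in the bit length.

**Proposition 3.2.** *If some polynomial of degree at most $d$ is within $E\ge\theta A$ of $F_W$ on the cell, the estimate has error at most $10E$.*

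*Proof.* That polynomial and the fitted one differ by at most $4E$ on the grid. By Markov's inequality for polynomials, each partial derivative of their difference is at most $d^2$ times its maximum absolute value on the cube. This maximum is therefore at most twice the maximum on the grid. So the fitted polynomial is within $9E$ of $F_W$. □

Minimizing these estimates over $W$ estimates the minimum of $F$ on the cell. Figure 1 gives the whole procedure. A base is abandoned if it has no kept cell or exceeds the operation bound of Theorem 4.4.

```
for all bases (S,b) do
    J_jk ← [−ω, ω] for all j < k in S
    Compute X, A and the kept cells
    while A > 0 do
        Choose a pair j < k with A_jk = A
        c ← center of a kept cell with the least estimated minimum of F
        Replace J_jk by a half (left, middle or right) that contains
            all points of J_jk within R_jk/8 of c_j − c_k
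        Recompute X, A and the kept cells
    end while
    Assign the instances outside X to their winners at a kept center
    Record every completion by a valid classification of X
end for
Return schedule (1) for the recorded classification with the least V
```

Figure 1: The Refinement Algorithm.

## 4 Optimality

The analysis compares two quantities. On a cell, the objective differs from a polynomial by roughly $\theta A$. A substantial error in the selected ratio costs roughly $A$. For small $\theta$, the polynomial estimates are therefore accurate enough to locate that ratio.

For a given base, the *level* of instance $i$ is $a=\lfloor\min_{j\in S}(\ln\bar\tau_{ij}+b_j)\rfloor$. Levels do not depend on the noise, and they lie in a fixed set of at most $Q$ integers. A tame instance of level $a$ satisfies $e^a\lesssim T_i\lesssim e^a$.

Let $p=\lceil\log_2(64m)\rceil$. A *grid interval* is a subinterval of $[-3\omega,3\omega]$ with endpoints in $\omega2^{-p}\mathbb Z$. The first lemma says that split points are spread almost evenly over these intervals.

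**Lemma 4.1.** *For every base, level $a$ and unordered pair $\{j,k\}$, there is a nonrandom $\nu=\nu_{ajk}\ge0$, with $\sum_a\nu_{ajk}\le m/\sigma$, such that the following holds. Let $N(J)$ count the instances of level $a$ that are close for $(j,k)$ and have split point in the grid interval $J$. Then*

$$\nu|J|/5-1\le\mathbf E[N(J)]\le5\nu|J|+1.$$

*The same holds with "clear" in place of "close", and for both orders of the pair. With probability at least $1-\eta/10$, all these counts satisfy*

$$\nu|J|/10-L\le N(J)\le10\nu|J|+L. \tag{2}$$

*Proof.* Let $p_i$ be the Gaussian density of $(v_{il})_{l\in S}$. Define

$$H_i(x)=\int_{y_j=y_k<y_l\ (l\ne j,k)}p_i(y-x)\,dy, \tag{3}$$

integrating over the coordinates other than $y_k$. Then $0\le H_i\le1/\sigma$. Let $\nu$ be the sum of $H_i(0)$ over level $a$. It is symmetric in $j$ and $k$.

Instance $i$ is close with split point in $J$ with probability $\int_JH_i(x^t)\,dt$, where $x_j^t=0$, $x_k^t=-t$ and the other coordinates are $6\omega$. For clear instances the other coordinates are $-6\omega$. In both cases $\|x^t\|_2^2\le36n\omega^2\le\sigma^2/q$, where $q=\ln m$.

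Gaussian densities satisfy

$$p_i(y-h)=p_i(y)^{1-1/q}\,p_i(y-qh)^{1/q}\,e^{(q-1)\|h\|_2^2/(2\sigma^2)}.$$

For $\|h\|_2^2\le\sigma^2/q$, Hölder's inequality thus gives

$$\sigma H_i(x+h)\le e^{1/2}(\sigma H_i(x))^{1-1/q}\le5(\sigma H_i(x)+1/m).$$

Apply this between $0$ and $x^t$ in both directions. Summing, integrating and using $|J|\le\sigma/7$ gives the bounds on the expectation.

By the Chernoff bound, a given count violates (2) with probability at most $2e^{-cL}$ for an absolute $c>0$. The logarithm of the number of counts is $\lesssim1$, so a union bound applies for our choice of $L$. □

From now on we consider states with every $R_{jk}\ge\omega/(2m)$. The proof of Theorem 4.4 shows that no others arise when (2) holds. In these states each $3J_{jk}$ is a grid interval.

**Lemma 4.2.** *Outside an event of probability $\eta/10$, the following holds whenever the table is tame and satisfies (2). For every base, state with $A>0$, kept cell and valid $W$, there is a polynomial $P$ of degree $\lesssim\ln(1/\theta)$ such that*

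$$|F_W-P|\lesssim\theta\ln(1/\theta)\,A$$

*throughout the cell. The implied constants do not depend on $\theta$.*

The proof is in Appendix A.1. The next lemma shows that the cost rises substantially when many split points are crossed on the way from the optimum.

**Lemma 4.3.** *Outside an event of probability $\eta/2$, every tame table has the following property in its correct base. Take any ordered pair $(j,k)$ in $S$, level $a$ and length $\rho=\omega2^{-r}$ with integer $4\le r\le p$. Put*

$$z=\lfloor(x_j^*-x_k^*)/\rho\rfloor,\qquad J=\big((z+1)\rho,(z+2)\rho\big).$$

*Let $N$ be the number of instances of level $a$ that are clear for $(j,k)$ and have split point in $J$. If $N\ge L$, then*

$$F(x)-F(x^*)\gtrsim e^a\rho\sqrt N$$

*for all $x\in\Omega$ with $x_j-x_k\ge x_j^*-x_k^*+2\rho$.*

*Proof.* We construct a map on tables that preserves the optimum and creates the required gap. We then show that almost every table, up to probability $\eta/2$, is in its image.

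There are $M\lesssim1$ choices of $(j,k,a,\rho)$. Fix one and put $\beta=\eta/(8M)$. For a base containing $j,k$ and an integer $z$, let $\mathcal E$ be the event that $W^*$ is unique, this base is correct, and $\lfloor(x_j^*-x_k^*)/\rho\rfloor=z$. These events are disjoint. Fix one base and one $z$.

Let $I$ be the set of instances counted by $N$. Condition on $I$ and on all entries except $\tau_{ik}$, $i\in I$. Being clear does not depend on these entries. Hence the split points $t_i$, $i\in I$, are independent Gaussians restricted to $J$. Applying their conditional distribution functions gives independent uniform variables $U_i\in(0,1)$.

Define $\Phi$ to be the identity if $N<L$. Otherwise, let it change only these entries, according to

$$U_i\mapsto U_i+\epsilon\min(U_i,1-U_i),\qquad \epsilon=\frac{\beta}{\sqrt{LN}}.$$

This is a bijection that preserves everything on which we conditioned. It increases $\tau_{ik}$ only for $i\in I$. On $\mathcal E$, algorithm $j$ beats $k$ on those instances at $x^*$. Thus $\Phi$ leaves $V(W^*)$ and $s^*$ unchanged and decreases no other $V(W)$. It follows that $\Phi(\mathcal E)\subseteq\mathcal E$.

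Let $N_1$ count the $U_i<1/2$, and let $N_2=N-N_1$. Let $\mathcal G$ be the event that either $N<L$, or

$$N_1-N_2\ge-\sqrt{LN}\quad\text{and}\quad\sum_{i\in I}\min(U_i,1-U_i)\ge N/8.$$

Hoeffding's inequality gives $\mathbf P[\mathcal G^c]\le2e^{-L/8}$. On $\mathcal G$, when $N\ge L$, the Jacobian in the uniform coordinates is

$$(1+\epsilon)^{N_1}(1-\epsilon)^{N_2}\ge e^{\epsilon(N_1-N_2)-N\epsilon^2}\ge1-2\beta.$$

Consequently,

$$\mathbf P[\mathcal E\setminus\Phi(\mathcal E\cap\mathcal G)]\le2\beta\,\mathbf P[\mathcal E]+2e^{-L/8}.$$

Sum this over all bases, all $z$ and the $M$ initial choices. The first terms total at most $\eta/4$ by disjointness. The second terms total at most $\eta/4$ by the choice of $L$.

It remains to prove the gap for a tame table $\tau'=\Phi(\tau)$ with $\tau\in\mathcal E\cap\mathcal G$ and $N\ge L$. By tameness, $J$ contains a point within $\kappa\sigma$ of the mean of each of the Gaussians above. Since $(\kappa+1)\rho/\sigma<\ln2$, each conditional density varies by a factor of at most two on $J$, and so is at most $2/\rho$. Therefore

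$$\sum_{i\in I}(t_i'-t_i)\ge\rho\epsilon N/16.$$

At a point $x$ as in the statement, $k$ wins all of $I$ in both tables. In table $\tau$, instance $i$ contributes $e^{v_{ij}+t_i+x_k}\gtrsim e^a$, and $\Phi$ multiplies this by $e^{t_i'-t_i}$. Hence

$$F_{\tau'}(x)-F_\tau(x)\gtrsim e^a\rho\epsilon N\gtrsim e^a\rho\sqrt N.$$

Finally, $F_\tau(x)\ge F_\tau(x^*)=F_{\tau'}(x^*)$. □

**Theorem 4.4.** *For every nominal table, under log-normal noise, the Refinement Algorithm uses $m\Lambda^{O(n)}$ operations and returns the optimal schedule of the measured table with probability at least $1-\eta$.*

*Proof.* With probability at least $1-\eta$, the table is tame and the conclusions of Lemmas 4.1–4.3 hold. Assume this.

If $R_{jk}<\omega/m$, then (2) bounds the number of instances contested for the pair by $30\omega/\sigma+QL\le K$. Thus $A_{jk}=0$, and the pair is not refined again. Each base therefore takes $O(n^2\log m)$ rounds. A round involves $\Lambda^{O(n)}$ cells, valid classifications and grid points. Each evaluation takes $O(mn)$ operations, and the rounded values, in units of $\theta A$, have $\Lambda^{O(1)}$ bits. This gives the operation bound.

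Consider the correct base. We show by induction that every $J_{jk}$ contains $x_j^*-x_k^*$. This holds initially. Suppose a round selects $(j,k)$, with $R=R_{jk}$ and $A=R\sqrt r\,T^{(r)}$ for some $r>K$.

Among the $r$ heaviest contested instances, at least $r/Q$ have the same level $a$, and $e^a\gtrsim T^{(r)}$. By (2), $30\nu_{ajk}R+L\ge r/Q$, so $\nu_{ajk}R\ge r/(60Q)$. Apply (2) again, for either order of the pair. Every grid interval of length $R/32$ contains the split points of at least

$$\frac{\nu_{ajk}R}{320}-L\ge\frac{r}{10^5Q}\ge L$$

clear instances of level $a$. Lemma 4.3, applied to both orders, yields

$$F(x)-F(x^*)\gtrsim A\quad\text{if }x\in\Omega\text{ and }|(x_j-x_k)-(x_j^*-x_k^*)|\ge R/16. \tag{4}$$

By Lemma 4.2 and Proposition 3.2, our choices of $\theta$ and $d$ make every estimation error less than a third of the gap in (4). A cell containing $x^*$ is kept. The selected cell must therefore contain a point whose difference $x_j-x_k$ is within $R/16$ of $x_j^*-x_k^*$. The difference at its center is within $R/16+\theta R\le R/8$. This completes the induction.

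When $A=0$, every contested instance is in $X$. An instance outside $X$ has the same winner at $x^*$ and at any kept center. Otherwise two algorithms would tie for the win on the segment between these points, and the instance would be contested. Hence $W^*$ is recorded, and its schedule is returned. □

**Corollary 4.5.** *Fix $n$ and $\sigma$, and let $\ln B=m^{o(1)}$. Under log-normal noise, the optimal schedule can be found in $m^{1+o(1)}$ operations with probability $1-o(1)$. If $B$ is polynomial in $m$, the same holds for $n=o(\sqrt{\log m})$.*

*Proof.* Take $\eta=e^{-\sqrt{\ln m}}$. □

## 5 Complexity Analysis

Gaussian noise erases the fine detail of the expected objective. A uniform density has jumps, and it damps fine detail only polynomially. We use this to store a hard problem at a scale much smaller than the noise.

The *randomized Exponential Time Hypothesis* asserts that for some $c>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. It implies that $k$-Clique on $N$ vertices has no bounded-error algorithm with running time $f(k)N^{o(k)}$ for computable $f$. This follows from the deterministic reduction of [3].

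**Theorem 5.1.** *Assume the randomized Exponential Time Hypothesis, and fix a rational $\sigma\in(0,1/2]$. There is a constant $c_\sigma$ such that no algorithm running in time $f(n)m^{o(n)}$, with $f$ computable, has the following guarantee. For every nominal table with $B\le c_\sigma n^2$, under log-uniform noise, it returns with probability at least $1/2$ a schedule of cost at most $(1+m^{-1/3})\min C$.*

The proof is in Appendix A.3.

**Corollary 5.2.** *Under the same hypothesis, even for $B=O(n^2)$:*

1. *Optimal schedules of noiseless tables cannot be found in time $f(n)m^{o(n)}$.*
2. *Under log-normal noise, they cannot be found with probability $2/3$ in time $f(n)(m/\sigma)^{o(n)}$.*

*Proof.* An algorithm that works on all tables also works on log-uniformly perturbed ones. For the second claim, double such a table, treat it as nominal, and add log-normal noise of size $1/(100nm)$. By Chebyshev's inequality, with probability at least $0.9$ no log-entry moves by more than $m^{-1/3}/10$. An optimum of the new table is then within a factor $1+m^{-1/3}$ of optimal for the old one. □

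Thus the factor $\sigma^{-O(n)}$ in Theorem 4.4 is necessary, up to the constant in the exponent.

**Remark 5.3.** The contrast between the two noise models does not come from real arithmetic. Contested instances and valid classifications are determined by the signs of $\exp(\Lambda^{O(1)})$ possible affine forms in the Gaussians $v_{ij}$, with integer coefficients on these variables. With probability $1-\eta$, every nonconstant form has absolute value at least $\exp(-\Lambda^{O(1)})$. The other steps tolerate rounding. Working with $\Lambda^{O(1)}$ bits therefore still records $W^*$, and returns a schedule within a factor $1+1/m$ of optimal.

## 6 Conclusions

The cost of computing an optimal static portfolio depends on the distribution of the errors in its runtime table. Log-normal errors of any fixed size make the dependence on the number of instances almost linear. Under the randomized Exponential Time Hypothesis, log-uniform errors leave an exponent that is linear in the number of algorithms.

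The upper bound is asymptotic, and we do not claim a practical improvement on a table as small as the 23 solvers and 1,303 instances of [7]. The algorithm also does not certify its answer, and its running time contains the factor $\eta^{-O(n)}$. It remains open whether an algorithm that is always correct can run in almost linear expected time.

## Appendix A. Proofs

### A.1 Proof of Lemma 4.2

*Proof.* Fix a base, a state and a kept cell with center $c$. These range over a nonrandom list, over which we will take a union bound.

Call a pair *dense* for level $a$ if $\nu_{ajk}R_{jk}\ge10K$, and *sparse* otherwise. For an instance, these words refer to its level. Put

$$\alpha_a=e^a\max_{\{j,k\}\text{ dense}}R_{jk}\sqrt{\nu_{ajk}R_{jk}}.$$

In particular, $e^aR_{jk}\le\alpha_a$ for every dense pair.

We use the following observation throughout. Suppose $j$ and $k$ tie on instance $i$ somewhere in the cell, and one of them wins $i$ somewhere in the cell. Then both $v_{ij}$ and $v_{ik}$ are within $6\omega$ of $\min_lv_{il}$. So $i$ is contested for this pair, and on the whole cell

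$$|e^{v_{ij}+x_j}-e^{v_{ik}+x_k}|\le2\theta T_iR_{jk}. \tag{5}$$

Let $w=w(i)$ be the winner at $c$, and define

$$g_{ik}(x)=e^{v_{iw}+x_w}-e^{v_{ik}+x_k},\qquad D_i(x)=\max_kg_{ik}(x).$$

Thus $f_i=e^{v_{iw}+x_w}-D_i$. We introduce two substitutes for $D_i$. The first is suited to concentration, and the second has an analytic mean.

- Let $\tilde D_i$ be the maximum of zero and those $g_{ik}$ for which $\{w,k\}$ is dense.
- If the winner changes from $j$ to $k$ along the segment from $c$ to $x$, let $D_{i\{j,k\}}(x)=e^{v_{ij}+x_j}-e^{v_{ik}+x_k}$. If there is no change between these two algorithms, let it be zero. Almost surely these terms telescope to $D_i(x)$. Let $\hat D_i$ be their sum over dense pairs only.

By the observation, $D_i=\tilde D_i=\hat D_i$ unless $i$ is contested for a sparse pair. Moreover,

$$0\le\tilde D_i,\hat D_i\le n^2\theta\alpha_aT_ie^{-a}. \tag{6}$$

An instance fails to be tame with probability at most $m^{-2}$, and $\mathbf E[T_i^2]\le e^{2a+4}$. By (6) and Cauchy–Schwarz, non-tame instances contribute $\lesssim\theta\alpha_a$ to the expectation of either $\sum\tilde D_i$ or $\sum\hat D_i$ over level $a$.

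STEP 1: CONCENTRATION. Fix a level with a dense pair, since otherwise both substitutes vanish. Let $Y_i(x)=\tilde D_i(x)$ if $i$ is tame, and $Y_i(x)=0$ otherwise. These variables are independent and $\lesssim\theta\alpha_a$. By (5) and Lemma 4.1,

$$\sum_i\mathbf E[Y_i(x)^2]\lesssim\theta^2e^{2a}\sum_{\{j,k\}\text{ dense}}R_{jk}^2(15\nu_{ajk}R_{jk}+1)\lesssim\theta^2\alpha_a^2.$$

For $t\ge1$, Bernstein's inequality shows that $\sum_iY_i(x)$ deviates from its mean by $\lesssim t\theta\alpha_a$, with probability at least $1-2e^{-t}$.

Each $Y_i$ has Lipschitz constant $\lesssim e^a$. Passing from a net of spacing $\theta\omega/m^2$ to the whole cell therefore costs $\lesssim\theta e^a\omega/m\lesssim\theta\alpha_a$. There are $m^{O(n^2)}$ states. Thus some $t\lesssim\ln(1/\theta)$ suffices for a union bound over all bases, states, cells, levels and net points. Outside an event of probability $\eta/10$, every tame table satisfies

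$$\Big|\sum_{i\text{ of level }a}\big(\tilde D_i(x)-\mathbf E[\tilde D_i(x)]\big)\Big|\lesssim\theta\ln(1/\theta)\,\alpha_a. \tag{7}$$

The expected number of instances contested for a sparse pair is $\lesssim1$. By (6), we may therefore replace $\mathbf E[\tilde D_i]$ with $\mathbf E[\hat D_i]$ in (7).

STEP 2: ANALYTICITY. Let $H_i^+$ be the integral (3) with an additional factor $e^{y_j}$ in the integrand, and write $h=x-c$. Change variables from $(v_{ij},v_{ik})$ to the time $t$ at which $j$ and $k$ tie along $c+th$ and the common value of their exponents at that time. The Jacobian is $|h_j-h_k|$. This gives

$$\mathbf E[D_{i\{j,k\}}(x)]=(h_j-h_k)\int_0^1\big(e^{(1-t)h_j}-e^{(1-t)h_k}\big)H_i^+(c+th)\,dt.$$

The formula holds for either sign of $h_j-h_k$. For complex $x$,

$$|p_i(y-x)|=p_i(y-\operatorname{Re}x)\,e^{\|\operatorname{Im}x\|_2^2/(2\sigma^2)}.$$

Hence $H_i^+$ is entire, and $|H_i^+(x)|\le\sigma^{-1}Be^{\Gamma+3+n/(2\sigma^2)}$ when $\|x-c\|_\infty\le1$. So $\sum_i\mathbf E[\hat D_i]$ is entire and bounded by $\exp(\Lambda^{O(1)})$ on this polydisc.

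STEP 3: EXCEPTIONAL INSTANCES. Now assume that the table is tame and satisfies (2). A pair dense for level $a$ has at least $\nu_{ajk}R_{jk}/5>K$ contested instances of that level, each of weight $\gtrsim e^a$. The definition of $A$ gives $\alpha_a\lesssim A$.

The sums $\sum_{i\notin X}D_i$ and $\sum_i\tilde D_i$ differ only at instances that are exceptional or contested for a sparse pair. There are $\lesssim1$ such instances. Each $\tilde D_i$ is $\lesssim\theta A$ by (6). If $i\notin X$ is contested for $\{j,k\}$, then $T_iR_{jk}\le A$, so (5) gives $D_i\le2\theta A$. Together with Step 1, this yields

$$\Big|\sum_{i\notin X}D_i(x)-\sum_i\mathbf E[\hat D_i(x)]\Big|\lesssim\theta\ln(1/\theta)\,A. \tag{8}$$

STEP 4: TAYLOR APPROXIMATION. Put $u(i)=W(i)$ for $i\in X$ and $u(i)=w(i)$ otherwise. By (8), $F_W$ is within the required error of

$$\Psi(x)=\pi(x)\sum_i\Big(e^{v_{iu(i)}+x_{u(i)}}-\mathbf E[\hat D_i(x)]\Big).$$

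This function is entire and bounded by $\exp(\Lambda^{O(1)})$ on the polydisc of radius one about $c$. The cell lies within radius $1/2$. By Cauchy's estimates along lines through $c$, the Taylor polynomial of degree $r$ has error at most $2^{-r}\exp(\Lambda^{O(1)})$ on the cell. Since $A>0$ implies $A\ge\omega e^{-\Gamma-\kappa}/(2m)$, some $r\lesssim\ln(1/\theta)$ makes this error at most $\theta A$. □

### A.2 Prescribing the Cost of Two Algorithms

The rest of the appendix concerns log-uniform noise, and its notation is independent of Sections 3 and 4. Constants may depend on $\sigma$. Put $\gamma=\sigma/2$.

We describe a domain by a finite measure on nominal rows, temporarily allowing infinite entries. For a positive vector $z$, let $G(z)$ be the integral of $\mathbf E[\min_j\bar\tau_je^{\sigma Z_j}z_j]$ with respect to this measure. The following lemma lets us prescribe $G$ exactly on an interval of ratios, despite the noise.

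**Lemma A.1.** *Let $g(u)=1$ or $g(u)=1/(2\cosh(u/2))$. There is $\epsilon_0>0$ such that the following holds. Let $\phi\ge0$ be a $C^5$ function supported in $[-\gamma,\gamma]$, whose derivatives of orders zero to five are at most $\epsilon_0$ in absolute value. Then there is a measure of bounded mass on rows for two algorithms such that*

$$G(z,z')\ge\sqrt{zz'}\,\big(g(u)-\phi(u)\big),\qquad u=\ln(z/z'),$$

*with equality for $|u|\le\gamma$. It gives a fixed positive mass to each of $(1,\infty)$ and $(\infty,1)$. Its other rows are $(e^{-t/2},e^{t/2})$ with $|t|\le\gamma$.*

*Proof.* Put

$$\psi(u)=e^{-|u|/2},\qquad q(u)=\frac{\sinh(\sigma-|u|/2)}{2\sigma^2}\,\mathbf 1[|u|\le2\sigma].$$

The row $(e^{-t/2},e^{t/2})$ contributes

$$\sqrt{zz'}\;\mathbf E\big[e^{\sigma(Z+Z')/2}\,\psi(u-t+\sigma Z-\sigma Z')\big]=\sqrt{zz'}\,(\psi*q)(u-t),$$

as one sees by integrating out $Z+Z'$.

Let $\mathcal D=\frac14-\frac{d^2}{du^2}$ and $c_0=\cosh\sigma/(2\sigma^2)$. As distributions,

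$$\mathcal D\psi=\delta_0,\qquad \mathcal Dq=c_0\delta_0-\frac{\delta_{2\sigma}+\delta_{-2\sigma}}{4\sigma^2}. \tag{9}$$

Both choices of $g$ satisfy $g=\psi*\mathcal Dg$. They also have $\mathcal Dg>0$ everywhere and $\mathcal D^2g>0$ on $[-5/4,5/4]$. For the second choice this follows from

$$\mathcal Dg=y^3/4,\qquad \mathcal D^2g=y^3(3y^2-2)/4,\qquad y=\operatorname{sech}(u/2),$$

and $\cosh^2(5/8)<3/2$.

We use a maximum principle: a continuous $\lambda$ with $\mathcal D\lambda\ge0$ inside an interval and $\lambda\ge0$ at its endpoints is nonnegative throughout. Indeed, it would be concave on any interval where it is negative.

Let $\mu_1$ have density $\mathcal D^2g/c_0$ on $[-\gamma,\gamma]$, and put $\lambda_1=\mathcal Dg-q*\mu_1$. Let $\ell=\gamma+2\sigma\le5/4$. By (9), $\mathcal D\lambda_1$ is nonnegative on $(-\ell,\ell)$ and zero on $(-\gamma,\gamma)$. Also $\lambda_1=\mathcal Dg>0$ for $|u|\ge\ell$. Thus $\lambda_1\ge0$. Being even, it is a nonnegative multiple of $\cosh(u/2)$ on $[-\gamma,\gamma]$. On that interval,

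$$q(u-\gamma)+q(u+\gamma)=\sigma^{-2}\sinh(\sigma-\gamma/2)\cosh(u/2).$$

We can therefore add equal nonnegative atoms at $\pm\gamma$ to $\mu_1$, obtaining $\mu_0$, so that $\lambda=\mathcal Dg-q*\mu_0$ vanishes on $[-\gamma,\gamma]$. The maximum principle on $[\gamma,\ell]$ and $[-\ell,-\gamma]$ gives $\lambda\ge0$ everywhere.

Put $\alpha=\int_\gamma^\infty e^{-t/2}\lambda(t)\,dt>0$. Since $\psi(u-t)\le e^{\pm(u-t)/2}$,

$$g=\psi*q*\mu_0+\psi*\lambda\le\psi*q*\mu_0+\alpha(e^{u/2}+e^{-u/2}),$$

with equality on $[-\gamma,\gamma]$. The last term is realized by giving mass $\alpha/\mathbf E[e^{\sigma Z}]$ to each of $(1,\infty)$ and $(\infty,1)$.

Finally, distribute $t$ according to $\mu_0-(\mathcal D^2\phi/c_0)\,dt$, which is nonnegative for small $\epsilon_0$. By (9), this subtracts

$$\phi(u)-\frac{\phi(u-2\sigma)+\phi(u+2\sigma)}{2\cosh\sigma}$$

from $G/\sqrt{zz'}$. That expression is at most $\phi(u)$, with equality on $[-\gamma,\gamma]$. □

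### A.3 Proof of Theorem 5.1

*Proof.* We reduce from $k$-Clique on the vertices $1,\dots,N$. The portfolio has $n=2(k+1)$ algorithms, named $j$ and $j'$ for $0\le j\le k$. Their coordinates are $z_j$ and $z_j'$. For a domain of total mass $M$, define

$$\Theta(z)=\sum_{j=0}^k\Big(\frac1{z_j}+\frac1{z_j'}\Big)+G(z).$$

Write each coordinate as $t$ divided by the corresponding share, and minimize over $t>0$. This shows that the least expected solution time under the normalized measure is

$$(\inf\Theta)^2/(4M). \tag{10}$$

STEP 1: THE DOMAIN. Put $p(v)=v+2Nv^2$. A nonzero difference $p(v)-p(w)$ determines $(v,w)$. Its residue modulo $2N$ gives $v-w$, and the remaining part gives $v^2-w^2$. For $j>l\ge1$, let

$$E_{jl}=\{p(v)-p(w):v\text{ and }w\text{ are adjacent}\}.$$

For $j\ge1$, let $E_{j0}=\{p(v):1\le v\le N\}$.

Fix a piecewise polynomial $C^5$ function $\chi$ with values in $[0,1]$, equal to one on $[-1/8,1/8]$ and zero outside $(-1/4,1/4)$. Set

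$$\delta=\frac{\gamma}{100N^3},\qquad \chi_{jl}(u)=\sum_{e\in E_{jl}}\chi(u/\delta-e),\qquad \epsilon=c\delta^5,\qquad b=\frac{\epsilon}{2n^4},\qquad P=\frac n{\sqrt2}.$$

Choose the constant $c>0$ small enough for Lemma A.1 to apply below. The domain is the sum of three kinds of measures, with all unspecified entries infinite.

1. For each pair $j,j'$, use Lemma A.1 with $g=1/(2\cosh(u/2))$ and $\phi(u)=2bP\,\chi(u/(4\gamma))\,(1+e^{-u})^{-1/2}$. Write $a_j=(1/z_j+1/z_j')^{-1}$. The contribution is at least $a_j-2bP\sqrt{z_ja_j}$, with equality when $|\ln(z_j/z_j')|\le\gamma/2$.

2. For each unprimed pair $j>l$, use Lemma A.1 with $g=1$ and $\phi=\epsilon\chi_{jl}$. Multiply the measure by $2b/(1-\epsilon)$.

3. For each unprimed $j$, add a row whose only finite entry is a one in column $j$. Give it the mass that makes it contribute $(b+b^2P^2)z_j$.

Let $\Theta_0=n-bP^2$. Adding these contributions and completing a square gives

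$$\begin{aligned}
\Theta(z)\ge{}&\Theta_0+\sum_j\Big[a_j+\frac1{a_j}-2-2bP\sqrt{z_j}(\sqrt{a_j}-1)+b^2P^2z_j\Big]\\
&+b\Big(\sum_j\sqrt{z_j}-P\Big)^2+\frac{2b\epsilon}{1-\epsilon}\sum_{j>l}\sqrt{z_jz_l}\,\Big(1-\chi_{jl}\big(\ln\tfrac{z_j}{z_l}\big)\Big).
\end{aligned} \tag{11}$$

Since $a+1/a-2\ge(\sqrt a-1)^2$, each bracket is at least $(\sqrt{a_j}-1-bP\sqrt{z_j})^2$. Thus every term after $\Theta_0$ is nonnegative.

STEP 2: THE GAP. Put $\Delta=b^2n^3$. Suppose $v_1,\dots,v_k$ form a clique. Take $z_j=z_0e^{\delta p(v_j)}$, with $z_0$ chosen so that $\sum_j\sqrt{z_j}=P$. Then $|\ln(z_j/2)|\le0.03\gamma$. Take $z_j'=z_j/(z_j-1)$, so that $a_j=1$ and $|\ln(z_j/z_j')|\le\gamma/2$. Equality holds in (11), and

$$\Theta(z)=\Theta_0+b^2P^2\sum_jz_j\le\Theta_0+\Delta.$$

Conversely, suppose every $\chi_{jl}(\ln(z_j/z_l))$ is positive. For $j\ge1$, the number $\delta^{-1}\ln(z_j/z_0)$ is within $1/4$ of some $p(v_j)$. For $j>l\ge1$, the integer $p(v_j)-p(v_l)$ is then within $3/4$ of an element of $E_{jl}$, and so belongs to $E_{jl}$. Hence the $v_j$ form a clique.

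If there is no clique, some $\chi_{jl}$ therefore vanishes at every $z$. Whenever $\Theta(z)\le n+1$, all coordinates are at least $1/(n+1)$. The last term of (11) is then at least $b\epsilon/n=2\Delta$. So in this case $\inf\Theta\ge\Theta_0+2\Delta$.

STEP 3: FINITE ENTRIES. Replace each infinite entry by $B_0=c'n^2$, for a large constant $c'$, and call the new objective $\Theta'\le\Theta$. Suppose $\Theta'(z)\le n+1$. Again all coordinates are at least $1/(n+1)$.

Each algorithm has a row with a one in its own column and $B_0$ elsewhere, of mass at least a constant $\alpha'>0$. Its coordinate $\zeta$ therefore satisfies

$$\alpha'e^{-\sigma}\min\big(\zeta,B_0/(n+1)\big)\le n+1.$$

For large $c'$, this forces $\zeta\le e^\sigma(n+1)/\alpha'$. Every row has an original entry of at most $e^{\gamma/2}$. For large $c'$, no replaced entry can then attain a minimum at $z$, whatever the noise. Thus $\Theta'(z)=\Theta(z)$, and both bounds of Step 2 hold for $\Theta'$.

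STEP 4: SAMPLING. By (10), the optimal expected times in the two cases are separated by known thresholds whose ratio is at least $1+\Delta/(n+1)$. Here $1/\Delta=(nN)^{O(1)}$.

Draw $m$ independent nominal rows from the normalized domain and apply the noise. The domain consists of explicit atoms and Lipschitz densities, so it can be sampled, and $M$ computed, to any inverse polynomial accuracy in polynomial time.

All measured entries lie in $[1/2,2B_0]$. The solution time $1/\max_j(s_j/\tau_j)$ thus lies in $[1/2,2nB_0]$ and has Lipschitz constant $n^{O(1)}$ on the simplex. Apply Hoeffding's inequality on a net. For some $m=(nN)^{O(1)}$, with probability $0.99$, the cost of every schedule is within a factor $1\pm\Delta/(20n)$ of its expectation. We also take $m^{-1/3}\le\Delta/(20n)$.

Double the table and the thresholds, which puts the nominal entries in $[1,2B_0]$. Run the assumed algorithm, and accept if the returned schedule costs less than the midpoint of the two thresholds. A graph with a clique is accepted with probability at least $0.49$. A graph without one is accepted with probability at most $0.01$. Repetition decides $k$-Clique with bounded error in time $f'(k)N^{o(k)}$, contradicting the hypothesis. □
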